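# On the Trade-off between Memory and Accuracy in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized gradient descent is biased when its step-size is constant and slow when the step-size decays. Methods that converge linearly to the exact solution store an extra vector at every agent. This paper asks whether a better step-size sequence can replace that vector, and obtains three results. First, we construct one smooth, strongly convex problem on which consensus and diffusion have error at least $e^{-O(\sqrt T)}$ after $T$ iterations, for *every* sequence of real step-sizes. The steps may be long, negative, or chosen with full knowledge of the problem, and two agents suffice. A known schedule attains this order, so the optimal complexity in the accuracy $\epsilon$ is $\Theta(\log^2(1/\epsilon))$. Second, for step-sizes in the classical range, we determine the optimal dependence on the condition number and the spectral gap as well. Third, on large networks the same barrier holds for one-vector methods whose combination weights are also retuned at every iteration.

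## I. Introduction and related works

Consensus and diffusion are the basic strategies for learning over a graph [1], [2]. Each agent keeps one model, averages it with its neighbors, and follows its local gradient. The local gradients do not vanish at the global minimizer, so a constant step-size leaves a bias [3]. The usual decaying step-sizes remove the bias but converge only polynomially. This dilemma motivates EXTRA [4], exact diffusion [5] and NIDS [6], which keep a second vector and converge linearly.

The dilemma concerns particular step-size rules, and other apparent limits of gradient methods have yielded to better rules. Long steps accelerate gradient descent without momentum [7], and negative steps make gradient descent-ascent converge [8]. This leads to the question:

*What is the best accuracy that consensus or diffusion can reach in $T$ iterations, over all step-size sequences? Can it be linear?*

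We show that the answer is $e^{-\Theta(\sqrt T)}$.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. Logarithms are natural, and $\mathbb 1$ is the all-ones vector.

### A. Related works

The constant-step bias is quantified in [2], [3], [9], and multi-stage schedules are designed in [10]. Berahas et al. [11] reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ communication rounds by averaging many times between gradient steps. Their method is diffusion with most step-sizes set to zero.

The known impossibility results cover restricted rules. Jakovetić, Xavier and Moura [12] prove an $\Omega(T^{-2/3})$ bound on smooth convex problems for power-law step-sizes. Sundararajan, Van Scoy and Lessard [13] show that a *time-invariant* method in their framework needs two states per agent to be exact. To our knowledge, the best lower bound valid for arbitrary sequences was the general black-box bound [14]. It grows only as $\log(1/\epsilon)$ and therefore permits linear convergence.

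Our proof uses Nesterov's tridiagonal quadratic [15], Mahler's inequality [16], and the standard separation of the network centroid from the disagreement [2]. Localizing part of a hard function by a bump also appears in [17]. The main new step is to show that no step-sizes can quickly undo the disagreement created by one gradient step.

### B. Contribution

Let $\kappa$ be the condition number and $\rho$ the second largest eigenvalue magnitude of the combination matrix.

(1) On every vertex-transitive network with $\rho>0$, consensus and diffusion need $\Omega(\sqrt\kappa\log^2(1/\epsilon))$ iterations, with a constant depending on $\rho$. The hard problem is fixed before the step-sizes are chosen (Theorem III.6).

(2) For step-sizes between zero and the inverse smoothness constant, the complexity is $\Theta(\kappa\log^2(1/\epsilon)/\log(1/\rho))$ for $\rho\ge1/2$ and small $\epsilon$ (Propositions II.3 and III.8).

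(3) On networks with sufficiently many well-separated eigenvalues, the bound in (1) survives arbitrary time-varying coefficients in the combination step (Theorem IV.1).

## II. Problem Statement

### A. Aggregate risk minimization

A network of $K$ agents seeks the minimizer $w^\star$ of
$$J(w)=\frac1K\sum_{k=1}^KJ_k(w).$$
We normalize the strong convexity constant to one and do not restrict the dimension.

**Definition II.1** (Admissible problem). A problem is *admissible* if every $J_k$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, $\|\nabla J_k(w^\star)\|\le1$, and the initial points satisfy $\|w_{k,0}-w^\star\|\le1$.

**Assumption II.2** (Connected network). The combination matrix $A=[a_{ki}]$ is symmetric and doubly stochastic, and $\rho=\|A-\frac1K\mathbb 1\mathbb 1^{\sf T}\|$ lies in $(0,1)$.

The case $\rho=0$ is excluded because both strategies can then simulate centralized gradient descent.

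### B. Decentralized gradient algorithms

Given real step-sizes $\mu_0,\mu_1,\ldots$, shared by the agents, the two strategies are
$$\text{consensus:}\quad w_{k,n+1}=\sum_ia_{ki}w_{i,n}-\mu_n\nabla J_k(w_{k,n}),\tag{1}$$
$$\text{diffusion:}\quad w_{k,n+1}=\sum_ia_{ki}\big(w_{i,n}-\mu_n\nabla J_i(w_{i,n})\big).\tag{2}$$

### C. Accuracy metric

We measure the error by
$$E_T=\Big(\frac1K\sum_k\|w_{k,T}-w^\star\|^2\Big)^{1/2}.$$
The average excess risk lies between $E_T^2/2$ and $\kappa E_T^2/2$. The following upper bound is essentially that of [11].

**Proposition II.3** (Pulsed step-sizes). *Under Assumption II.2, let $\epsilon\in(0,1)$ and*
$$g=1+\Big\lceil\frac{\log(12\kappa/\epsilon)}{\log(1/\rho)}\Big\rceil,\qquad T=g\big(1+\lceil\kappa\log(2/\epsilon)\rceil\big).$$
*Set $\mu_n=1/\kappa$ when $n$ is a positive multiple of $g$, and $\mu_n=0$ otherwise. Then both strategies satisfy $E_T\le\epsilon$ on every admissible problem.*

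*Proof.* See Appendix F. ∎

## III. Accuracy limits of consensus and diffusion

### A. Modeling conditions

**Assumption III.1** (Vertex-transitive network). For any two agents, some permutation of the agents preserves $A$ and maps the first to the second.

This holds for every two-agent network, and for rings, tori and hypercubes with uniform edge weights.

Under this assumption, the spectral projector of any eigenvalue $\lambda\neq1$ has a constant diagonal. Its normalized columns $v_1,\ldots,v_K\in\mathbb R^K$ therefore satisfy
$$\|v_k\|=1,\qquad\sum_ia_{ki}v_i=\lambda v_k,\qquad\sum_kv_k=0.\tag{3}$$
In this section we take $|\lambda|=\rho$. Constants $C,C_1,C_2,\ldots$ depend only on $\rho$.

### B. Construction of the hard problem

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Put $\psi(z)=\chi(\|z\|^2)$. Let $C_0\ge1$ be an absolute constant that bounds $|\chi'|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ in every dimension, and let $\sigma=1/(30C_0)$.

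Given $T\ge1$ and $\kappa\ge8$, define
$$G=\frac{\sqrt T}{\kappa^{1/4}}+\log\frac{\kappa^2(T+1)}{\sigma\rho}+16,\qquad\theta=e^{-G}.\tag{4}$$
Thus $\theta\le\min\{\kappa^{-2},\ \rho/16,\ \sigma/(2\kappa(T+1))\}$. The remaining parameters are
$$R=\theta^2,\quad r=\theta^{10},\quad a=\frac{\sigma R}{T+1},\quad b=\frac{\sigma r}{\kappa},\quad\tau=\frac1{2(T+1)},\quad L=\frac{\kappa-4}4.$$

Let $\mathcal H=\{2+\sigma i/T:0\le i\le T\}$. The model has four blocks,
$$w=(y,p,x,u)\in\mathbb R^K\times\mathbb R^{\mathcal H\times\mathcal H}\times\mathbb R^N\times\mathbb R^{\mathcal H}.$$
The integer $N$ is chosen later, and no constant depends on it.

Define $(Dx)_1=x_1$ and $(Dx)_j=x_j-x_{j-1}$ for $j\ge2$. Let $H(z)=\|z\|^2/2$ for $\|z\|\le b$, and $H(z)=b\|z\|-b^2/2$ otherwise. With $h,\eta$ ranging over $\mathcal H$, set
$$\Delta(p)=\frac12\sum_{h,\eta}\big[h(p_{h\eta}-a)^2-\eta\,p_{h\eta}^2\big],\qquad\Phi(x)=L\,H(Dx-be_1).$$
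The local risks are
$$\begin{aligned}J_k(w)={}&\|y\|^2+v_k^{\sf T}y+\frac12\sum_{h,\eta}\eta\,p_{h\eta}^2+\|x\|^2+\frac12\sum_hh(u_h-\tau)^2\\&+\psi\Big(\frac{(y,p)}R\Big)\Delta(p)+\psi\Big(\frac{(y,\,p-a\mathbb 1,\,x)}r\Big)\Phi(x),\end{aligned}\tag{5}$$
and every agent starts at the origin.

Each block has one role:

- The block $x$ carries Nesterov's chain, which is visible only inside a ball of radius $r$.
- The block $y$ throws the agents out of that ball whenever they take a noticeable step.
- The block $p$ prevents them from using further gradient steps to return quickly.
- The block $u$ limits how much a tiny step can be amplified afterwards.

**Lemma III.2** (Properties of the hard problem). *Problem (5) is admissible. Its minimizer is $w^\star=(0,a\mathbb 1,x^\star,\tau\mathbb 1)$, where $x_N^\star\ge be^{-4N/\sqrt\kappa}$. For any step-sizes, the iterates of (1) or (2) have the form*
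$$w_{k,n}=(y_nv_k,\ p_n,\ x_n,\ u_n),$$
*where the scalar $y_n$ and the vectors $p_n,x_n,u_n$ do not depend on $k$.*

*Proof.* See Appendix A. ∎

### C. Network performance analysis

Fix an arbitrary sequence $\mu_0,\ldots,\mu_{T-1}$. Call $n\in\{0,\ldots,T\}$ a *visit* if
$$\|(y_n,\ p_n-a\mathbb 1,\ x_n)\|<r.$$
A visit $n<T$ is *effective* if $|\mu_n|>\theta$. Assign each iteration the cost
$$\ell_n=1+\log(1+|\mu_n|),$$
and write $\ell[s,t)=\sum_{s\le n<t}\ell_n$.

**Lemma III.3** (Total cost). *If $E_T\le\tau$, then $\ell[0,T)\le C_1T$.*

**Lemma III.4** (Cost of returning). *If $s<t$ are consecutive visits and $s$ is effective, then $\ell[s,t)>G/C_2$.*

**Lemma III.5** (Progress along the chain). *If there are $m$ effective visits, then the last coordinate of $x_T$ satisfies*
$$|x_{N,T}|\le b\exp\big(2\ell[0,T)+Gm-GN/2\big).$$

*Proofs.* See Appendices B, C and D, respectively. ∎

Together the lemmas allow only $O(1+T/G)$ links of the chain to be traversed. Hiding the chain costs a factor $e^{-O(G)}$ in the error, and (4) balances these two effects.

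**Theorem III.6** (Lower bound for all step-size sequences). *Let Assumptions II.2 and III.1 hold, and let $\kappa\ge8$ and $T\ge1$. There is an admissible problem on which, for every $(\mu_0,\ldots,\mu_{T-1})\in\mathbb R^T$, both consensus and diffusion satisfy*
$$E_T\ \ge\ \kappa^{-C}\exp\Big(-C\,\frac{\sqrt T}{\kappa^{1/4}}\Big).\tag{6}$$
*In particular, guaranteeing $E_T\le\epsilon$ for $\epsilon\le\kappa^{-2C}$ requires $T\ge\sqrt\kappa\,\log^2(1/\epsilon)/(4C^2)$.*

*Proof.* Use problem (5) with
$$C_3=C_1(2+C_2),\qquad N=\lceil4+4C_3T/G\rceil.$$

Suppose first that $E_T\le\tau$. The intervals between consecutive visits are disjoint, and only the last visit has no successor. Lemmas III.3 and III.4 therefore give $m\le1+C_1C_2T/G$. By Lemma III.5 and $G\ge16$,
$$|x_{N,T}|\le be^{G+C_3T-GN/2}\le be^{-GN/4}\le\tfrac12be^{-4N/\sqrt\kappa}.$$
Lemma III.2 and $b/2\ge\theta^{11}$ now yield
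$$E_T\ge|x_{N,T}-x_N^\star|\ge\exp\big(-11G-4N/\sqrt\kappa\big).$$
The same bound holds if $E_T>\tau$, because $\tau\ge\theta$.

Put $S=\sqrt T/\kappa^{1/4}$. Since $G\ge S$, we have $N/\sqrt\kappa\le5+4C_3S$. Since $\log T\le2S+\log\kappa$, we have $G=O(S+\log\kappa)$. This proves (6). ∎

The problem does not depend on the step-sizes. Hence (6) also applies to randomized schedules, line searches, and every other adaptive rule that produces a common step-size. The dependence of the problem on $T$ can be removed as well.

**Corollary III.7** (No linear convergence). *Under the conditions of Theorem III.6, there is one admissible problem on a separable Hilbert space for which (6) holds for all $T$ and all step-size sequences. Moreover, for fixed $\kappa$ and $A$,*
$$\inf_{\mu_0,\ldots,\mu_{T-1}}\ \sup_{\text{admissible problems}}E_T=e^{-\Theta(\sqrt T)}\qquad(T\to\infty).$$

*Proof.* Let $J_k^{(T)}$ be the risk (5) for horizon $T$, shifted to vanish at the origin. With $s_T=1/(2T)$, take the direct sum
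$$\sum_{T\ge1}s_T^2\,J_k^{(T)}\big(w^{(T)}/s_T\big).$$
It is admissible because $\sum_Ts_T^2<1$. Given the step-sizes, block $T$ follows the trajectory of problem (5), scaled by $s_T$. This factor is absorbed by enlarging $C$. The second claim combines Theorem III.6 with Proposition II.3. ∎

For the usual range of step-sizes, pulsing is also optimal in $\kappa$ and $\rho$.

**Proposition III.8** (Classical step-sizes). *Let $\kappa\ge8$, $\rho\in[1/2,1)$ and $\epsilon\le e^{-32}$. On the two-agent network with eigenvalues $1$ and $\rho$, there is an admissible scalar quadratic problem with the following property. If all $\mu_n\in[0,1/\kappa]$ and either strategy reaches $E_T\le\epsilon$, then*
$$T\ge\min\Big\{\frac{\kappa\log^2(1/\epsilon)}{64\log(1/\rho)},\ \frac{\epsilon^{-1/8}}2\Big\}.$$

*Proof.* See Appendix F. ∎

## IV. Trade-off between memory and accuracy

We now allow the combination step to be tuned too. Stack the iterates and the local gradients as the rows of $W_n$ and $\nabla\mathcal J(W_n)$, and let $\mathcal L=I-A$. A *one-vector method* is a recursion
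$$W_{n+1}=(I-\beta_n\mathcal L)W_n-(\mu_nI-\gamma_n\mathcal L)\nabla\mathcal J(W_n)\tag{7}$$
with arbitrary real coefficients. Consensus has $(\beta_n,\gamma_n)=(1,0)$, diffusion has $(1,\mu_n)$, and a local step has $(0,0)$. Chebyshev-accelerated averaging is also of this form.

Some condition on the spectrum is now necessary. Letting $\beta_n$ run through the inverses of the nonzero eigenvalues of $\mathcal L$ computes the exact average [18]. On a network with few distinct eigenvalues, (7) can therefore simulate centralized gradient descent cheaply.

**Theorem IV.1** (Lower bound for one-vector methods). *Let Assumptions II.2 and III.1 hold, and let $\kappa\ge8$, $T\ge1$ and $\alpha\in(0,1]$. Suppose that $\mathcal L$ has $T+1$ nonzero eigenvalues at mutual distance at least $\alpha/T$. Then there is an admissible problem on which every recursion (7) satisfies (6), with $C$ depending only on $\alpha$.*

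*Proof.* See Appendix E. ∎

The condition is compatible with fast mixing. Let $A$ be the average of $\frac1K\mathbb 1\mathbb 1^{\sf T}$ and the ring matrix with weights $(\frac14,\frac12,\frac14)$. Its nontrivial eigenvalues are $(1+\cos(2\pi j/K))/4$. Thus $\rho\le1/2$, and the condition holds with $\alpha=1/4$ once $K$ is large relative to $T$.

On these networks NIDS can be run with two stored vectors per agent, and it needs $O(\log(1/\epsilon))$ iterations for fixed $\kappa$, uniformly in $K$ [6]. One-vector methods need $\Theta(\log^2(1/\epsilon))$ in the worst case over $K$.

## V. Conclusion

No step-size sequence makes consensus or diffusion converge linearly on all smooth, strongly convex problems. Their optimal complexity is $\Theta(\log^2(1/\epsilon))$, and a second stored vector saves a factor of order $\log(1/\epsilon)$.

Several refinements remain open. For unrestricted steps, our bounds match in $\epsilon$ but not in $\kappa$ or $\rho$. The main lower bounds use network symmetry, a dimension that grows with $T$, and non-quadratic risks. They do not cover step-sizes that differ across agents.

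## Appendix A. Proof for Lemma III.2

**Curvature.** The gradient of $J_k$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. The first line of (5) has Hessian between $2I$ and $3I$.

We have $|h-\eta|\le\sigma$ and $\|a\mathbb 1\|=\sigma R$. Hence, on $\|p\|\le R$,
$$\|\nabla^2\Delta\|\le\sigma,\qquad\|\nabla\Delta\|\le4\sigma R,\qquad|\Delta|\le4\sigma R^2.$$
By the product rule, the term of (5) containing $\Delta$ has Hessian norm at most $\sigma+8C_0\sigma+4C_0\sigma\le1/2$.

Since $\|D\|\le2$, on $\|x\|\le r$ we have
$$0\preceq\nabla^2\Phi\preceq4LI,\qquad\|\nabla\Phi\|\le2Lb,\qquad0\le\Phi\le3Lbr.$$
The Hessian of the last term of (5) is therefore $\psi\nabla^2\Phi$ plus a matrix of norm at most $7C_0Lb/r\le1/2$. Altogether,
$$I\preceq\nabla^2J_k\preceq(4+4L)I=\kappa I.$$

**Minimizer.** Let $x^\star$ minimize $\|x\|^2+\frac L2\|Dx-be_1\|^2$. Comparison with $x=0$ gives
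$$\|Dx^\star-be_1\|\le b,\qquad\|x^\star\|\le b\sqrt{L/2}<r/2.$$
Both bumps thus equal one near $w^\star=(0,a\mathbb 1,x^\star,\tau\mathbb 1)$, and $\nabla J_k(w^\star)=(v_k,0,0,0)$. By (3), these gradients have norm one and sum to zero. Also $\|w^\star\|\le1$, so the problem is admissible.

With the conventions $x_0^\star=b$ and $x^\star_{N+1}=x^\star_N$, stationarity reads
$$x^\star_{j-1}+x^\star_{j+1}=(2+2/L)x^\star_j.$$
Its solution is
$$x_j^\star=b\,\frac{\cosh(\omega(N+\frac12-j))}{\cosh(\omega(N+\frac12))}\ge be^{-\omega j},\qquad\cosh\omega=1+\frac1L.$$
Finally, $\omega\le\sqrt{2/L}\le4/\sqrt\kappa$.

**Dynamics.** Suppose the iterates have the stated form at time $n$, as they do at time zero. Since $\|y_nv_k\|=|y_n|$, all agents see the same values of the outer and inner bumps. Call these values $\psi_n$ and $\phi_n$. Define
$$c_n=\frac{2\chi'\,\Delta(p_n)}{R^2},\qquad d_n=\frac{2\chi'\,\Phi(x_n)}{r^2},$$
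where each $\chi'$ is evaluated at the argument of the corresponding bump. The bounds above give $|c_n|,|d_n|\le1/2$. Moreover:

- if $|y_n|\ge R$, then $\psi_n=c_n=0$;
- if $n$ is not a visit, then $\phi_n=d_n=0$;
- if $n$ is a visit, then $\psi_n=1$ and $c_n=0$, because $r+\sigma R<R/2$.

The gradients in $p,x,u$ are common to all agents, and the gradient in $y$ is a common multiple of $v_k$. By (3), the stated form is preserved. Put $\vartheta=1$ for consensus and $\vartheta=\lambda$ for diffusion. The recursions are
$$y_{n+1}=\lambda y_n-\vartheta\mu_n\big[1+(2+c_n+d_n)y_n\big],\tag{8}$$
$$p_{h\eta,n+1}=p_{h\eta,n}-\mu_n\Big[\big((1-\psi_n)\eta+c_n\big)p_{h\eta,n}+(\psi_nh+d_n)(p_{h\eta,n}-a)\Big],\tag{9}$$
$$x_{n+1}=x_n-\mu_n\big[(2+d_n)x_n+\phi_n\nabla\Phi(x_n)\big],\tag{10}$$
$$u_{h,n+1}-\tau=(1-\mu_nh)(u_{h,n}-\tau).\tag{11}$$
This completes the proof. ∎

## Appendix B. Proof for Lemma III.3

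We begin with two facts about polynomials.

**Lemma B.1** (Extrapolation). *Let $t_0<\cdots<t_T$ lie in $[0,3]$, with gaps at least $\alpha/T$. If $P$ has degree at most $q\le T$, then for complex $z$,*
$$\max_{|z|\le1}|P(z)|\le(44/\alpha)^q\max_i|P(t_i)|.$$

*Proof.* The case $q=0$ is trivial. Otherwise, interpolate at the $q+1$ nodes with indices $0,\lfloor T/q\rfloor,\ldots,q\lfloor T/q\rfloor$. Their gaps are at least $\alpha/(2q)$. On the unit disc, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^q\frac{4^q(2q/\alpha)^q}{i!\,(q-i)!}=\frac{(16q/\alpha)^q}{q!}\le(16e/\alpha)^q.\qquad∎$$

**Lemma B.2** (Products close to one). *Let $Q$ be a product of real polynomials of degree at most one, with $|Q-1|\le\delta\le1/2$ on the closed unit disc. If $1-\mu z$ is one of the factors, then $|\mu|\le2\sqrt\delta$.*

*Proof.* The function $\log Q$ is analytic on the disc and bounded by $2\delta$. The roots $z_i$ of $Q$ are real, so Cauchy's estimate gives
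$$\mu^2\le\sum_iz_i^{-2}=-(\log Q)''(0)\le4\delta.\qquad∎$$

To prove Lemma III.3, let $P(z)=\prod_{n<T}(1-\mu_nz)$. By (11), $E_T\le\tau$ implies $|P|\le1$ on $\mathcal H$. Lemma B.1 then gives $|P|\le(44/\sigma)^T$ on the unit circle.

By Jensen's formula, the mean of $\log|P|$ over that circle equals $\sum_n\log\max\{1,|\mu_n|\}$. Hence
$$\ell[0,T)\le T\big(1+\log(88/\sigma)\big).\qquad∎$$

## Appendix C. Proof for Lemma III.4

Write $\ell=\ell[s,t)$, so that $\ell\ge t-s\ge1$. Suppose for contradiction that $\ell\le G/C_2$. For $C_2$ large enough, depending only on $\rho$, this implies
$$2e^{2\ell}(44/\sigma)^{2\ell}\le1/\theta,\qquad(2/\rho)^\ell\le1/\theta.\tag{12}$$

**Step 1: every step taken while $|y_n|\ge R$ is tiny.** Regard the numbers $\mu_n,\psi_n,c_n$ from the actual trajectory as fixed. Define polynomials in $(h,\eta)$ by $\Pi_{s+1}=1$ and
$$\Pi_{n+1}=\Pi_n-\mu_n\Big[\big((1-\psi_n)\eta+c_n\big)\Pi_n+\psi_nh(\Pi_n-1)\Big],\qquad s<n<t.$$

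Since $s$ is a visit, (9) gives
$$|p_{h\eta,s+1}-a|\le(1+4|\mu_s|)r.$$
For $s<n<t$ we have $d_n=0$. On $\mathcal H\times\mathcal H$, the quantities $p_{h\eta,n}$ and $a\Pi_n(h,\eta)$ therefore obey the same affine recursion. Its slope has magnitude at most $1+4|\mu_n|\le e^{2\ell_n}$. Thus
$$|p_{h\eta,t}-a\Pi_t(h,\eta)|\le re^{2\ell}.$$
Since $t$ is also a visit, $|\Pi_t-1|\le2(r/a)e^{2\ell}$ on $\mathcal H\times\mathcal H$.

The degree of $\Pi_t$ in each variable is at most $t-s$. Apply Lemma B.1 in each variable, and use (12) together with $r/a\le\theta^7$. This gives
$$|\Pi_t(h,\eta)-1|\le\theta^6\qquad\text{for all complex }|h|,|\eta|\le1.$$

At $h=0$ the recursion is multiplicative:
$$\Pi_t(0,\eta)=\prod_{s<n<t}\Big(1-\mu_n\big((1-\psi_n)\eta+c_n\big)\Big).$$
If $|y_n|\ge R$, the $n$-th factor is $1-\mu_n\eta$. Lemma B.2 yields
$$s<n<t\ \text{ and }\ |y_n|\ge R\quad\Longrightarrow\quad|\mu_n|\le2\theta^3.\tag{13}$$

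**Step 2: tiny steps cannot remove the disagreement in time.** Since $s$ is effective and $|\vartheta|\ge\rho$, recursion (8) gives
$$|y_{s+1}|\ge\rho\theta(1-3r)-r\ge\rho\theta/2.$$
If $s<n<t$ and $|y_n|\ge R=\theta^2$, then (8) and (13) give
$$|y_{n+1}|\ge\rho|y_n|-2\theta^3(1+3|y_n|)\ge(\rho-8\theta)|y_n|\ge\frac\rho2|y_n|.$$
By induction and (12), for all $s<n\le t$,
$$|y_n|\ge\theta(\rho/2)^{n-s}\ge\theta^2.$$
In particular $|y_t|\ge R>r$, which contradicts that $t$ is a visit. ∎

## Appendix D. Proof for Lemma III.5

We have $\nabla\Phi(x)=\zeta LD^{\sf T}(Dx-be_1)$ for some $\zeta\in(0,1]$. Put $x_{0,n}=b$. Since $4L\le\kappa$, recursion (10) implies, for $1\le j\le N$,
$$|x_{j,n+1}|\le(1+3|\mu_n|)|x_{j,n}|+\mathbf 1\{n\text{ is a visit}\}\,\kappa|\mu_n|\max_{i\ge j-1}|x_{i,n}|.\tag{14}$$

Let $m_n$ count the effective visits before time $n$, and define
$$\pi_n(j)=e^{-G\max\{j-m_n,\,0\}/2},\qquad Z_n=\max_{0\le j\le N}\frac{|x_{j,n}|}{\pi_n(j)}.$$
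Then $Z_0=b$, and the maximum in (14) is at most $Z_n\pi_n(j-1)$. There are two cases.

- **$n$ is not an effective visit.** Either the last term of (14) is absent, or $\kappa|\mu_n|\le\kappa\theta\le e^{-G/2}$. Since $\pi_n(j-1)\le e^{G/2}\pi_n(j)$, we get $Z_{n+1}\le(2+3|\mu_n|)Z_n$.
- **$n$ is an effective visit.** Now $\pi_{n+1}(j)=\pi_n(j-1)$, so $Z_{n+1}\le\kappa(2+3|\mu_n|)Z_n$.

Using $2+3|\mu_n|\le e^{2\ell_n}$ and $\kappa\le e^{G/2}$, we obtain
$$Z_T\le be^{2\ell[0,T)+Gm/2}.$$
Multiplying by $\pi_T(N)\le e^{-G(N-m)/2}$ proves the lemma. ∎

## Appendix E. Proof for Theorem IV.1

Constants in this appendix depend only on $\alpha$. Let $\Xi\subset(0,2)$ be the given set of $T+1$ eigenvalues of $\mathcal L$. They span an interval of length at least $\alpha$, so $\rho\ge\alpha/2$. We keep the parameters of Section III-B.

For $\xi\in\Xi$, let $v_k^\xi$ satisfy (3) with $\lambda=1-\xi$. The model consists of $x\in\mathbb R^N$ and vectors $y_{\xi\eta},u_{\xi\eta}\in\mathbb R^K$ indexed by $\Xi\times\mathcal H$. Set
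$$J_k=\sum_{\xi,\eta}\Big[\frac\eta2\|y_{\xi\eta}\|^2+\tau(v_k^\xi)^{\sf T}y_{\xi\eta}+\frac\eta2\|u_{\xi\eta}\|^2\Big]+\|x\|^2+\psi\Big(\frac{(y,x)}r\Big)\Phi(x).$$
Agent $k$ starts from $y=0$, $x=0$ and $u_{\xi\eta}=\tau v_k^\xi$.

The curvature bounds of Appendix A apply, and the minimizer is $(y,x,u)=(0,x^\star,0)$. Each local gradient there has norm $1/2$, as does each agent's initial block $u$. So the problem is admissible.

As in Appendix A, all agents share $x_n$. It obeys (10), because $\mathcal L$ annihilates common vectors. The remaining blocks of agent $k$ are $y_{\xi\eta,n}v_k^\xi$ and $u_{\xi\eta,n}v_k^\xi$, with scalar coefficients satisfying
$$\begin{aligned}u_{\xi\eta,n+1}&=f_n(\xi,\eta)\,u_{\xi\eta,n},\\y_{\xi\eta,n+1}&=f_n(\xi,\eta)\,y_{\xi\eta,n}-(\mu_n-\gamma_n\xi)(\tau+d_ny_{\xi\eta,n}),\end{aligned}$$
where
$$f_n(\xi,\eta)=1-\beta_n\xi-\mu_n\eta+\gamma_n\xi\eta.$$

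A visit now means $\|(y_n,x_n)\|<r$, and the cost is
$$\ell_n=1+\log(1+|\mu_n|+|\beta_n|+|\gamma_n|).$$
Lemma III.5 holds with the same proof. We establish the other two lemmas.

**Total cost.** If $E_T\le\tau$, then $|\prod_nf_n|\le1$ on $\Xi\times\mathcal H$. Lemma B.1, applied in each variable, bounds this product by $e^{CT}$ on the torus $|\xi|=|\eta|=1$.

Jensen's formula, applied in each variable, shows that the mean of $\log|f_n|$ over the torus is at least $\log\max\{1,|\beta_n|,|\mu_n|,|\gamma_n|\}$. This is the bilinear case of Mahler's inequality [16]. Summing over $n$ gives $\ell[0,T)\le C_1T$.

**Cost of returning.** Let $s<t$ be consecutive visits with $\ell=\ell[s,t)\le G/C_2$. Define polynomials in $(\xi,\eta)$ by
$$Y_s=0,\qquad Y_{n+1}=f_nY_n-(\mu_n-\gamma_n\xi).$$
We have $|y_{\xi\eta,s}|<r$, $|d_s|\le1/2$, and $d_n=0$ for $s<n<t$. Comparing the two recursions gives
$$|y_{\xi\eta,t}-\tau Y_t(\xi,\eta)|\le re^{C\ell}\qquad\text{on }\Xi\times\mathcal H.$$

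Since $t$ is a visit, $|y_{\xi\eta,t}|<r$. The degree of $Y_t$ in each variable is at most $t-s\le\ell$. For $C_2$ large enough, Lemma B.1 therefore gives
$$|Y_t(\xi,\eta)|\le(r/\tau)e^{C_2\ell}\le\theta^8\qquad\text{for all complex }|\xi|,|\eta|\le1.$$

At $\xi=0$ the recursion telescopes:
$$1+\eta Y_t(0,\eta)=\prod_{s\le n<t}(1-\mu_n\eta).$$
Lemma B.2 gives $|\mu_s|\le2\theta^4\le\theta$, so $s$ is not effective.

With the three lemmas in place, the proof of Theorem III.6 applies unchanged. ∎

## Appendix F. Proofs for Propositions II.3 and III.8

**Proposition II.3.** Divide time into periods of length $g$, and put $q=\rho^{g-1}\le\epsilon/(12\kappa)$. At the start of a period, let $X$ be the distance from the centroid to $w^\star$. Let $Y$ be the root-mean-square distance from the agents to the centroid.

The first period only averages, so it ends with $X\le1$ and $Y\le q$. At the start of any period, the local gradients have root-mean-square norm at most $1+\kappa(X+Y)$. For either strategy, each later period therefore gives
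$$X^+\le(1-1/\kappa)X+Y,\qquad Y^+\le q(1+X+2Y).$$
By induction, $X\le1$ and $Y\le3q$ at all period boundaries after the first period. After $m=\lceil\kappa\log(2/\epsilon)\rceil$ further periods,
$$E_T\le X+Y\le e^{-m/\kappa}+3\kappa q+3q\le\epsilon.\qquad∎$$

**Proposition III.8.** Take $J_1(w)=w^2+w$ and $J_2(w)=w^2/2-w$, and start both agents at $1$. Then $w^\star=0$. Let
$$X_n=\frac{w_{1,n}+w_{2,n}}2,\qquad Y_n=\frac{w_{2,n}-w_{1,n}}2.$$
With $\vartheta=1$ for consensus and $\vartheta=\rho$ for diffusion,
$$\begin{aligned}X_{n+1}&=(1-\tfrac32\mu_n)X_n+\tfrac12\mu_nY_n,\\Y_{n+1}&=(\rho-\tfrac32\vartheta\mu_n)Y_n+\vartheta\mu_n(1+\tfrac12X_n).\end{aligned}$$

We have $\rho\le\vartheta\le2\rho$, and $1-3\mu\ge e^{-4\mu}$ on $[0,1/8]$. Both sequences are therefore nonnegative, and
$$X_{n+1}\ge e^{-4\mu_n}X_n+\tfrac12\mu_nY_n,\qquad Y_{n+1}\ge\rho e^{-4\mu_n}Y_n+\rho\mu_n.$$
Consequently, for all $s<t<T$,
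$$\epsilon\ge X_T\ge\max\Big\{e^{-4\sum_n\mu_n},\ \tfrac12\mu_s\mu_t\,\rho^{t-s}e^{-4\sum_{n>s}\mu_n}\Big\}.\tag{15}$$

Let $\Lambda=\log(1/\epsilon)\ge32$, and assume $T\le\epsilon^{-1/8}/2$. The first bound in (15) gives $\sum_n\mu_n\ge\Lambda/4$. Let $s_0$ be the largest index with $\sum_{n\ge s_0}\mu_n\ge\Lambda/8$.

Steps smaller than $1/T$ sum to at most one. Hence at least $\kappa(\Lambda/8-1)\ge\kappa\Lambda/16+1$ indices $n\ge s_0$ have $\mu_n\ge1/T$. For any two such indices $s<t$, we have $\sum_{n>s}\mu_n<\Lambda/8$. The second bound in (15) then gives
$$\rho^{t-s}\le2T^2\sqrt\epsilon\le\epsilon^{1/4}.$$
These indices are thus at least $\Lambda/(4\log(1/\rho))$ apart, and $T\ge\kappa\Lambda^2/(64\log(1/\rho))$. ∎
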